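# The Price of Adversarial Initial States in Gap-Dependent Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how sharp a gap-dependent regret bound can be in episodic tabular Markov decision processes (MDPs) when an adversary picks the initial states, as is customary in the analysis of Q-learning. For i.i.d. initial states, Graves–Lai theory gives algorithms that are asymptotically optimal on all regular MDPs at once. We prove that no such algorithm exists for adversarial initial states, and we determine how close one can come. With $S$ states, $A$ actions and horizon $H$, we give an algorithm whose coefficient of $\log K$ in the regret is, on every MDP, within a factor $\tilde O((SAH)^{1/4})$ of that of every consistent algorithm, up to a gap-free additive term. Conversely, with three actions, every algorithm loses a factor $\Omega((SH)^{1/4})$ on some MDP, whatever additive term is allowed. The exponent $1/4$ is therefore exact. The same algorithm also improves the leading terms of existing variance-aware fine-grained bounds.

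## 1 Introduction

Worst-case guarantees in reinforcement learning (RL) describe only the hardest environments. On a fixed MDP, the regret over $K$ episodes can grow as slowly as $\log K$, and gap-dependent analysis tries to identify the coefficient.

These coefficients have become steadily finer. Yang et al. (2021) bounded the regret of Q-learning through the minimum suboptimality gap. The bounds of Simchowitz and Jamieson (2019) and Xu et al. (2021) use the gap of each state-action-step triple. Variances were incorporated for model-based methods by Simchowitz and Jamieson (2019) and Chen et al. (2025), and recently for model-free methods by Zhang, Xue and Zheng (2026). Like much of the Q-learning literature since Jin et al. (2018), the last paper lets an adversary choose every initial state.

For i.i.d. initial states, such refinement has a known endpoint. The program of Graves and Lai (1997) gives the best coefficient for each MDP. Under regularity conditions, one algorithm attains it on all MDPs simultaneously (Dong and Ma, 2023; Wagenmaker and Foster, 2023). We know of no counterpart for adversarial initial states, and so we ask:

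> *Is there a best gap-dependent regret bound under adversarial initial states? If not, how close to the best can one algorithm be on every MDP?*

The difficulty is that information has different prices from different initial states. The current state may offer cheap samples that only a later state will need. The learner cannot yet tell which samples these are, because that depends on a part of the MDP it cannot reach. Our results are as follows.

**A Fourth-Root Guarantee on Every MDP (Theorem 3.1).** The algorithm UCB-Insure is within a factor $O(\min\{(SAH\log (SAH))^{1/4},(SH)^{1/3}\})$ of every consistent algorithm on every MDP, up to a gap-free additive term. We assume neither unique optimal actions nor any reachability condition.

**Impossibility of Instance Optimality (Theorem 3.2).** A factor $\Omega((SH)^{1/4})$ is unavoidable, even on a sequence of initial states that is announced in advance. For bounded $A$, the two theorems match up to the fourth root of a logarithm.

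**Sharper Variance-Aware Fine-Grained Regret (Theorem 3.3).** For the same algorithm, each suboptimal triple is charged only its own one-step variance divided by its own gap.

**Technical Novelty.** The proofs rest on three ideas.

(a) We introduce **ordered covers**, a variance-aware form of the Graves–Lai program that records the order in which initial states appear (Section 4).

(b) We add two **insurance rules** to optimism. They buy samples that the current initial state may not need. The first rule bounds the potential that pays for the second, and the second bounds the potential that pays for optimism.

(c) We build MDPs on which an algorithm tailored to the instance does well in *every* order, while an uninformed algorithm pays heavily whether it buys early or late.

## 2 Preliminaries

The letters $C,c$ denote absolute constants. The symbols $o(\cdot)$ and $O_M(\cdot)$ refer to $K\to\infty$ with the MDP $M$ fixed, uniformly over adversaries.

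**Tabular Episodic MDP.** An MDP has $S$ states, $A\ge2$ actions and $H$ steps. Each of its $m=SAH$ triples $x=(s,a,h)$ has a deterministic reward $r_x\in[0,1]$ and a transition law $P_x$, both unknown. The learner knows $S,A,H,K$. In episode $k$, an adversary that knows $M$ and the past chooses $s_1^k$. The learner observes it and selects a deterministic policy $\pi^k$, possibly at random. This includes stochastic policies, which are mixtures of deterministic ones.

**Gaps and Variances.** With the usual value functions, put
$$\Delta_x=V_h^\star(s)-Q_h^\star(s,a),\qquad \mathbb V_x=\operatorname{Var}_{s'\sim P_x}V^\star_{h+1}(s').$$
Let $Z_{\rm opt}$ be the set of triples with zero gap and $\Delta_{\min}$ the smallest positive gap. Their restrictions to step $h$ are $Z_{{\rm opt},h}$ and $\Delta_{\min,h}$, with $\min\emptyset=\infty$.

Let $d_i^\pi(x)$ be the probability that $\pi$ visits $x$ from the initial state $i$. The gap of this policy is
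$$\Delta_i(\pi)=V_1^\star(i)-V_1^\pi(i)=\sum_x d_i^\pi(x)\Delta_x .$$
The set $\mathcal O_i$ of **free** triples consists of those $x$ with $d_i^\pi(x)>0$ for some $\pi$ with $\Delta_i(\pi)=0$.

**Regret Coefficient.** Let $\mathrm{Reg}_K(\mathsf A,M)$ be the supremum over adversaries of $\mathbb E\sum_{k\le K}\Delta_{s_1^k}(\pi^k)$.

**Definition 2.1.** An algorithm $\mathsf A$ is *consistent* if $\mathrm{Reg}_K(\mathsf A,M)\le K^{o(1)}$ for every $M$. We set
$$R(\mathsf A,M)=\limsup_{K\to\infty}\frac{\mathrm{Reg}_K(\mathsf A,M)}{\log K},\qquad R^\star(M)=\inf_{\mathsf B\text{ consistent}}R(\mathsf B,M).$$

Thus no valid gap-dependent bound, for any algorithm, has a coefficient of $\log K$ below $R^\star(M)$.

## 3 Main Results

### 3.1 UCB-Insure Algorithm

Set
$$\iota=16\log K,\qquad \rho=\min\{(m\log 2m)^{1/4},\,(SH)^{1/3}\}\ge1 .$$
Let $N_x$ be the current number of visits to $x$, and $\hat P_x$ its empirical transition law. The **yield** of a policy with $\Delta_i(\pi)>0$ is the vector
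$$v_x=\mathbb V_x\,d_i^\pi(x)/\Delta_i(\pi),$$
which counts variance-weighted samples per unit of regret. Let $\mathcal V_i$ be the family of yields from $i$, indexed by policies. Sums involving a yield run over its support.

**Warm-up.** The first episodes that start in $i$ are used as follows.

- **(W1)** Play each policy $\lceil\sqrt{\log K}\rceil$ times. Compute $d_i^\pi(x)$, $\Delta_i(\pi)$ and $\mathbb V_x$ in the empirical MDP, and replace values below $(\log K)^{-1/10}$ by zero. These estimates, marked by tildes, are used in all later episodes from $i$.
- **(W2)** Play each policy with $\tilde\Delta_i(\pi)=0$ for $\lceil\log^2K\rceil$ episodes.
- **(W3)** For each $x$, take the policy maximizing $\tilde d_i^\pi(x)/\tilde\Delta_i(\pi)$ among those with $\tilde\Delta_i(\pi)>0$, if there is one. Play it $\lceil100H^2\iota/\tilde\Delta_i(\pi)\rceil$ times. Cut this stage off after $\log^2K$ episodes.

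The state $i$ is then **ready**.

**Optimistic episodes.** Write $\mathsf h^2(P,Q)=\sum_{s}(\sqrt{P(s)}-\sqrt{Q(s)})^2$. The confidence set contains every MDP $M'$ that has the observed rewards and satisfies
$$\sum_xN_x\,\mathsf h^2(\hat P_x,P'_x)\le\iota .$$
An optimistic episode from $i$ maximizes the value at $i$ jointly over policies and over this set, and plays the maximizing policy.

**Insurance.** The algorithm keeps a guess $W$ of the difficulty of the instance. Put
$$\tilde y_x=\tilde{\mathbb V}_xN_x/\iota,\qquad \psi(y)=\min\Big\{\frac1{\sqrt y},\ \frac{W}{\rho^2y}\Big\}.$$
The ratio $\tilde v_x/\sqrt{\tilde y_x}$ is the expected Bernstein bonus that a policy collects at $x$, divided by the policy's gap.

> **Algorithm 1 (UCB-Insure).** Start with $W=1$. In an episode from $i$:
>
> 1. If $i$ is not ready, continue its warm-up.
> 2. *(Rule 1)* Otherwise, if some estimated yield from $i$ has $\sum_x\tilde v_x\psi(\tilde y_x)>\rho$, play its policy.
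> 3. *(Rule 2)* Otherwise, if some estimated yield from $i$ has $\sum_{x:\,\tilde y_x\le W\tilde v_x}\tilde v_x/\sqrt{\tilde y_x}>8\rho$, play its policy.
> 4. Otherwise, play an optimistic episode.
>
> Double $W$ when the estimated gaps of the policies played in lines 2–4 with the current $W$ sum to more than $50\rho W\iota$. Disable both rules once they have been used for $\log^2K$ episodes in total.

### 3.2 Theoretical Guarantees

**Theorem 3.1.** UCB-Insure is consistent, and on every MDP,
$$R(\text{UCB-Insure},M)\le C\rho\,\big(R^\star(M)+H^3S^2A\big).$$

The proof is in Appendix E. The additive term involves no gap or transition probability. Bounds that sum inverse gaps have no guarantee of this kind, since they charge for triples that a good algorithm need not resolve (Dann et al., 2021).

**Theorem 3.2.** Let $A\ge3$ and $C\log(2S)\le H\le S$. For every consistent algorithm $\mathsf A$ and every $0<B<\infty$, there is an MDP with
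$$R(\mathsf A,M)\ge c\,(SH)^{1/4}\big(R^\star(M)+B\big).$$

The proof is in Appendix F. There $\mathsf A$ faces one fixed, known sequence of initial states, while its competitor withstands every adaptive adversary. Hence the function $R^\star$, though approachable on each MDP separately, is polynomially far from the coefficient of any single algorithm.

Next, put $\mathbb V^{\rm opt}_t=\sum_{x\in Z_{{\rm opt},t}}\mathbb V_x$ and $\mathsf V=\max_{\pi,s,h}\mathbb E^\pi[\sum_{t\ge h}\mathbb V_{(s_t,a_t,t)}\mid s_h=s]$.

**Theorem 3.3.** On every MDP, $R(\text{UCB-Insure},M)$ is at most
$$C\Bigg(\sum_{\Delta_x>0}\frac{\mathbb V_x}{\Delta_x}+\min\Bigg\{\sum_{h}\frac{\big(\sum_{t>h}\sqrt{\mathbb V_t^{\rm opt}}\big)^2}{\Delta_{\min,h}},\ \frac{\mathsf V\,|Z_{\rm opt}|}{\Delta_{\min}}\Bigg\}+H^3S^2A\Bigg).$$

The proof is in Appendix G. Relative to Theorem 3.1 of Zhang, Xue and Zheng (2026), the two gap-dependent terms are smaller by factors $H^3$ and $H$, and stepwise maximal variances become variances of individual triples. Relative to Chen et al. (2025), the first sum has one-step variances in place of the largest total variance. Those bounds hold in finite time and the former is model-free, whereas ours is asymptotic and model-based.

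## 4 Our Technical Tool: Ordered Covers

For an ordering $(i_1,\dots,i_S)$ of the states, write $\mathcal O_{\le j}=\mathcal O_{i_1}\cup\dots\cup\mathcal O_{i_j}$.

**Definition 4.1.** An *ordered cover* assigns a weight $w(u)\ge0$ to every yield. With $y^j=\sum_{l\le j}\sum_{u\in\mathcal V_{i_l}}w(u)\,u$, it must satisfy
$$\sum_{x\notin\mathcal O_{\le j}}\frac{v_x^2}{y^j_x}\le1\qquad\text{for all }j\text{ and }v\in\mathcal V_{i_j}.\tag{1}$$
Its cost is $\sum_uw(u)$. Let $\mathcal C=\mathcal C(M)$ be the maximum, over orderings, of the least cost of an ordered cover.

Here $w(u)$ is the regret spent on a policy, in units of $\log K$. Condition (1) asks that the samples bought by stage $j$ make the standard error of each suboptimal policy's value smaller than its gap. Theorem 3.1 is the combination of two lemmas.

**Lemma 4.2.** $\mathcal C(M)\le25\,(R^\star(M)+H^3S^2A)$.

**Lemma 4.3.** $R(\text{UCB-Insure},M)\le C(\rho\,\mathcal C(M)+H^3S^2A)$.

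To see where the fourth root comes from, let $y$ be the learner's information and $y^*$ that of an optimal cover, and take $W\asymp\mathcal C$.

- Optimistic episodes are paid for by $\sum_x y_x^*/\sqrt{y_x}$, restricted to purchases through which the cover could overtake the learner. Rule 2 limits this potential to $O(\rho\mathcal C)$.
- Rule 2 is paid for by $\sum_xy_x^*\psi(y_x)$. Rule 1 limits this potential to $O(\rho\mathcal C)$.
- Rule 1 raises a logarithmic potential on $m$ coordinates and costs $O(\mathcal C\,m\log m/\rho^3)$.

These costs balance when $\rho^4\asymp m\log m$.

## 5 Conclusion

Under adversarial initial states there is no best gap-dependent regret bound. The least factor that one algorithm must lose grows as the fourth root of the size of the MDP.

Several questions remain. Our bounds differ by a factor $\log^{1/4}(SH)$ for bounded $A$. For large $A$ they place the factor between $(SH)^{1/4}$ and $(SH)^{1/3}$. UCB-Insure is an information-theoretic construction: it enumerates policies, its $o(\log K)$ terms can be very large, and we have not controlled its switching cost. Efficient, finite-time and model-free versions are open.

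---

Appendix A discusses earlier work. Appendices B–D collect the probabilistic tools, and Appendices E–G prove the three theorems.

## A Related Work

**Instance-Optimal Regret.** The change of measure in Lemma B.3 is due to Lai and Robbins (1985) and Graves and Lai (1997). Tirinzoni et al. (2021) developed it for episodic MDPs. Dann et al. (2021) studied quadratic programs like (1) for a fixed initial state, and Hao et al. (2020) did so for bandits with i.i.d. contexts. Estimating the model crudely before certifying it is a standard device, used for example by Dong and Ma (2023). In these settings the sampling opportunities do not change over time.

**Optimism and Its Limits.** Joint confidence sets appear in Combes et al. (2015) and Liu et al. (2022). Lattimore and Szepesvári (2017) showed that optimism can miss informative actions. Simchowitz and Jamieson (2019) gave MDPs on which the usual optimistic algorithms pay a term $S/\Delta_{\min}$, which Xu et al. (2021) avoid.

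**Online Covering.** Doubling a guess of the optimum and analyzing purchases through a potential are familiar from online set cover (Alon et al., 2009). Rule 1 is related to the coverage design of Zhang et al. (2022). Our problem differs in that offers expire and each offer is also a constraint.

## B Auxiliary Lemmas

**Lemma B.1** (Agrawal, 2020). If $\hat P_n$ is the empirical law of $n$ i.i.d. draws from a law $P$ on $S$ points, then $\mathbb E\exp(\lambda n\,\mathrm{KL}(\hat P_n\|P))\le(1-\lambda)^{-(S-1)}$ for $0\le\lambda<1$.

**Lemma B.2.** Let $N$ be a running sum of adapted Bernoulli variables and $\bar N$ the sum of their conditional means. For $0<\lambda\le1$, with probability at least $1-2e^{-u}$, we have $|N-\bar N|\le\lambda\bar N+u/\lambda$ at all times.

*Proof.* Apply Ville's inequality to the supermartingales $\exp(\pm\lambda(N-\bar N)-\lambda^2\bar N)$. ∎

The **block sequence** of an ordering presents $i_1,\dots,i_S$ in consecutive blocks of $\lfloor K/S\rfloor$ episodes, with any remaining episodes at the end.

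**Lemma B.3.** Run a consistent algorithm on a block sequence, and let $N_x^j$ count visits through block $j$. Suppose $M'$ has the rewards of $M$, agrees with $M$ on $\mathcal O_{i_j}$, and has a larger optimal value at $i_j$. Then
$$\sum_x\mathbb E_M[N_x^j]\,\mathrm{KL}(P_x\|P'_x)\ge(1-o(1))\log K .$$

*Proof.* A policy that is optimal from $i_j$ in $M$ keeps its value in $M'$, so it is suboptimal there. Let $E$ be the event that such policies fill more than half of block $j$. Consistency gives $\mathbb P_M(E^c)\le K^{-1+o(1)}$ and $\mathbb P_{M'}(E)\le K^{-1+o(1)}$. The left side is the divergence between the two laws of the history through block $j$. Applying data processing to $E$ gives the claim. ∎

## C Probability Events

At the start of episode $k$, let $\bar N_x=\sum_{l<k}d^{\pi^l}_{s_1^l}(x)$. Each event below is required to hold at all times and for all $x$.

- $\mathcal E_1$: the confidence set contains $M$.
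- $\mathcal E_2$: $|N_x-\bar N_x|\le\bar N_x/2+2\log K$.
- $\mathcal E_3$: $|N_x-\bar N_x|\le(\log K)^{-1/10}\bar N_x+(\log K)^{1/5}$.
- $\mathcal E_4$: $\|\hat P_x-P_x\|_\infty\le(\log K)^{-1/5}$ whenever $N_x\ge(\log K)^{9/20}$.

Let $\mathcal E$ be their intersection.

**Lemma C.1.** $\mathbb P(\mathcal E_1^c\cup\mathcal E_2^c)=O_M(1/K)$ and $\mathbb P(\mathcal E^c)=o(1/\log K)$.

*Proof.* Lemma B.2 handles $\mathcal E_2$ and $\mathcal E_3$. Generate each triple's transitions from its own i.i.d. sequence. Hoeffding's inequality, summed over sample sizes, handles $\mathcal E_4$.

For $\mathcal E_1$, let $Z_x=\max_{n\le K}n\,\mathrm{KL}(\hat P_{x,n}\|P_x)$. These variables are independent. By convexity, $\exp(2^{j-1}\mathrm{KL}(\hat P_{x,n}\|P_x))$ is a reverse submartingale in $n$. Apply its maximal inequality on each range $2^j\le n<2^{j+1}$, together with Lemma B.1 for $\lambda=1/2$. This gives
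$$\mathbb P(Z_x\ge u)\le2^S(1+\log_2K)e^{-u/4}.$$
Hence $\mathbb Ee^{Z_x/8}=O_M(\log K)$ and $\mathbb P(\sum_xZ_x>\iota)\le K^{-2+o(1)}$. Finally, $\mathsf h^2\le\mathrm{KL}$. ∎

## D Properties of the Warm-Up and of Optimistic Episodes

We write $d$ and $\Delta$ for the occupancy and the gap of the policy being played.

**Lemma D.1.** On $\mathcal E_1$, an optimistic episode with $N_x\ge1$ on the support of $d$ satisfies
$$\Delta\le8\Big(\iota\sum_x\frac{d(x)^2\mathbb V_x}{N_x}\Big)^{1/2}+40H^2\iota\max_x\frac{d(x)}{N_x}.$$

*Proof.* Let $(\pi,M')$ be the maximizer and $V'$ the value of $\pi$ in $M'$. Put $\mathsf h_x=\mathsf h(P_x,P'_x)$. The triangle inequality gives $\sum_xN_x\mathsf h_x^2\le4\iota$.

Let $G=\sum_xd(x)|(P'_x-P_x)V'|$. The simulation lemma gives $\mathbb E^\pi|V'_h-V_h^\pi|(s_h)\le G$ for each $h$. In particular $\Delta\le G$, by optimism. Also $\mathbb E^\pi(V_h^\star-V_h^\pi)(s_h)\le\Delta$, so
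$$\sum_xd(x)\,P_x|V'-V^\star|\le2HG.$$

Apply the identity $P'-P=2\sqrt P(\sqrt{P'}-\sqrt P)+(\sqrt{P'}-\sqrt P)^2$ to the centered $V'$:
$$|(P'_x-P_x)V'|\le2\mathsf h_x\sqrt{\operatorname{Var}_{P_x}V'}+H\mathsf h_x^2\le2\mathsf h_x\sqrt{\mathbb V_x}+\frac{P_x|V'-V^\star|}{4H}+5H^2\mathsf h_x^2 .$$
The second step uses $\operatorname{Var}_{P_x}(V'-V^\star)\le HP_x|V'-V^\star|$ and the AM–GM inequality. Summing against $d$ and absorbing $G/2$ gives
$$G\le4\sum_xd(x)\mathsf h_x\sqrt{\mathbb V_x}+10H^2\sum_xd(x)\mathsf h_x^2.$$
Use Cauchy–Schwarz on the first sum and $\sum_xN_x\mathsf h_x^2\le4\iota$ on both. ∎

Call an algorithm **standard** if it runs the warm-up and all but $\lceil\log^2K\rceil$ of its other episodes are optimistic. UCB-Insure is standard.

**Lemma D.2.** A standard algorithm is consistent, and any event of probability $o(1/\log K)$ contributes $o(\log K)$ to its expected regret. For large $K$, the following hold on $\mathcal E$.

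(a) After (W1) for $i$, every triple reachable from $i$ has $\bar N_x\to\infty$ and $N_x=(1+o(1))\bar N_x$. The estimated occupancies and gaps from $i$, and the estimated variances of these triples, are $1+o(1)$ times the true ones.

(b) If $i$ is ready and $x\in\mathcal O_i$, then $\bar N_x/\iota\to\infty$.

(c) The warm-ups have total regret at most $CH^3S^2A\log K$.

(d) Every optimistic episode with $\Delta>0$ satisfies $\iota\sum_xd(x)^2\mathbb V_x/N_x\ge\Delta^2/256$.

*Proof.* There are finitely many policies, so positive gaps and occupancies are bounded below. On $\mathcal E_1\cap\mathcal E_2$, Lemma D.1 shows that a suboptimal optimistic episode has $d(x)>0$ for some $x$ with $\bar N_x=O_M(\log K)$. It raises that $\bar N_x$ by a constant, so there are $O_M(\log K)$ such episodes. The regret is therefore $O_M(\log^2K)$ outside an event of probability $O_M(1/K)$. This proves the first sentence.

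After (W1), each reachable triple has $\bar N_x$ of order at least $\sqrt{\log K}$. By $\mathcal E_3$ and $\mathcal E_4$, the estimates in (a) have error $O_M((\log K)^{-1/5})$. The threshold in (W1) thus removes exactly those whose true value is zero. This proves (a).

It follows that (W2) plays exactly the optimal policies, which gives (b). Stage (W3) is not cut off, and it costs $(100+o(1))H^2\iota$ per initial state and triple. This gives (c).

After (W3), $N_x\ge80H^2\iota\,d_i^\pi(x)/\Delta_i(\pi)$ for every suboptimal $\pi$. The last term in Lemma D.1 is then at most $\Delta/2$, which gives (d). ∎

## E Proof of Theorem 3.1

Consistency is part of Lemma D.2. It remains to prove the two lemmas of Section 4.

### E.1 Proof of Lemma 4.2

Fix an ordering and a consistent $\mathsf B$ with $R(\mathsf B,M)<\infty$, and run $\mathsf B$ on the block sequence. For each $\pi$ that is suboptimal from $i_j$, divide its expected number of plays in block $j$ by $\log K$. These ratios are bounded. Along a subsequence they converge to numbers $\alpha(j,\pi)$ with
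$$\sum_{j,\pi}\alpha(j,\pi)\Delta_{i_j}(\pi)\le R(\mathsf B,M).$$

For each $j$ and $x$, add $H^2/\Delta_{i_j}(\pi)$ to $\alpha(j,\pi)$ for a suboptimal $\pi$ maximizing $d^\pi_{i_j}(x)/\Delta_{i_j}(\pi)$, if there is one. The displayed sum grows by at most $H^3S^2A$. Put $\eta^j=\sum_{l\le j}\sum_\pi\alpha(l,\pi)d_{i_l}^\pi$.

Fix $j$ and a policy $\pi$ from $i_j$ with occupancy $d$ and gap $\Delta>0$. By construction $\eta^j_x\ge H^2d(x)/\Delta$. We claim that
$$Q:=\sum_{x\notin\mathcal O_{\le j}}\frac{d(x)^2\mathbb V_x}{\eta_x^j}\le25\Delta^2.\tag{2}$$

Suppose not. Set $\tau_x=5\Delta d(x)/(Q\eta^j_x)$ when $x\notin\mathcal O_{\le j}$ and $d(x)>0$, and $\tau_x=0$ otherwise. Then $\tau_x\le1/(5H^2)$ and $\sum_xd(x)\tau_x\mathbb V_x=5\Delta$. Define $M'$ by
$$P'_x(s')=P_x(s')\big(1+\tau_x(V^\star_{h+1}(s')-P_xV^\star_{h+1})\big).$$
Each transition probability changes by a factor within $1\pm1/(5H)$. So the occupancy $d'$ of $\pi$ in $M'$ satisfies $d/2\le d'\le2d$. Telescoping $V^\star$ along a trajectory of $M'$ gives
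$$V^\pi_{M'}(i_j)-V_1^\star(i_j)=\sum_xd'(x)(\tau_x\mathbb V_x-\Delta_x)\ge\tfrac52\Delta-2\Delta>0.$$

Lemma B.3 therefore applies. Optimal policies in the first $j$ blocks stay inside $\mathcal O_{\le j}$, so passing to the limit gives $\sum_x\eta_x^j\mathrm{KL}(P_x\|P'_x)\ge1$. On the other hand, $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, so
$$\sum_x\eta_x^j\mathrm{KL}(P_x\|P'_x)\le\sum_x\eta_x^j\tau_x^2\mathbb V_x=25\Delta^2/Q<1.$$
This contradiction proves (2).

By (2), the weights $25\,\alpha(j,\pi)\Delta_{i_j}(\pi)$ form an ordered cover of cost at most $25(R(\mathsf B,M)+H^3S^2A)$. Take the infimum over $\mathsf B$ and the maximum over orderings. ∎

### E.2 Proof of Lemma 4.3

We argue pathwise on $\mathcal E$, for large $K$, up to the time at which the rules would be disabled.

**Setup.** Put $y_x=\mathbb V_x\bar N_x/\iota$, which never decreases. The *cost* of an episode is $\kappa=\Delta/\iota$. An episode with yield $v$ adds $\kappa v$ to $y$.

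From a ready state, the relative increase of each coordinate is $o(1)$, by Lemma D.2(a). So each of $\sqrt{y_x}$, $1/\sqrt{y_x}$, $1/y_x$ and $\int_0^{y_x}\psi$ changes by at least half of its first-order change.

Let $\sum'$ omit the triples that are free for some ready state. On those triples $v_x/\sqrt{y_x}=o(1)$, by Lemma D.2(b). With Lemma D.2(a) and (d), this gives five facts about an episode from $i$ whose policy has yield $v$.

- **(F1)** Under Rule 1, $\sum'_x v_x\psi(y_x)\ge\rho/2$.
- **(F2)** Under Rule 2, $\sum_xu_x\psi(y_x)\le2\rho$ for all $u\in\mathcal V_i$.
- **(F3)** Under Rule 2, $\sum'_{x:\,y_x\le2Wv_x}v_x/\sqrt{y_x}\ge4\rho$.
- **(F4)** In an optimistic episode, $\sum_{x:\,y_x\le Wu_x/2}u_x/\sqrt{y_x}\le16\rho$ for all $u\in\mathcal V_i$.
- **(F5)** In a suboptimal optimistic episode, $\sum'_xv_x^2/y_x\ge2^{-9}$.

We will use the following comparison for several classes of episodes from ready states. Say that a state *enters* at its first episode in the class. Order the states by time of entry, with the others last, and take an ordered cover $w$ of cost at most $\mathcal C$. Let $y^*$ be the sum of $w(u)u$ over the yields of the states that have entered so far. All these states are ready. So by (1), every suboptimal episode of the class satisfies
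$$\sum\nolimits'_x v_x^2/y^*_x\le1.\tag{3}$$

An *epoch* is a period with constant $W$. Fix an epoch with $W\ge2^{22}\mathcal C$. We show that its episodes from ready states cost at most $34\rho W$ in total.

**Step 1: optimistic episodes.** Take these episodes as the class. When $i$ enters, split each $u\in\mathcal V_i$ as $u^++u^-$, where $u^+$ keeps the coordinates with $y_x\le Wu_x/2$ at that moment. This splits $y^*=y^++y^-$. Since $y$ never decreases,
$$y^-_x\le2\mathcal Cy_x/W\le2^{-11}y_x.$$
The nonnegative potential $\Phi=\sum_xy_x^+/\sqrt{y_x}$ rises only when a state enters. By (F4), its total rise is at most $16\rho\mathcal C$.

In a suboptimal episode, let $E=\{x:y_x^+\ge2^{-11}y_x\}$. Outside $E$ we have $y_x^*\le2^{-10}y_x$, so by (3) those coordinates contribute at most $2^{-10}$ to (F5). Hence $\sum_Ev_x^2/y_x\ge2^{-10}$, and so $\sum_Ev_x/\sqrt{y_x}\ge2^{-5}$. The episode lowers $\Phi$ by at least
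$$\frac\kappa4\sum_{x\in E}\frac{y_x^+v_x}{y_x^{3/2}}\ge2^{-18}\kappa.$$
These episodes therefore cost at most $2^{22}\rho\mathcal C\le\rho W$.

**Step 2: Rule 2.** Take its episodes as the class. By (F2), the potential $\Psi=\sum_xy^*_x\psi(y_x)$ has total rise at most $2\rho\mathcal C$.

Let $D$ be the set of coordinates in (F3) with $y_x>W^2/\rho^4$. On the remaining coordinates $\psi(y_x)=1/\sqrt{y_x}$. So (F2) and (F3) give $\sum_Dv_x/\sqrt{y_x}\ge2\rho$. Cauchy–Schwarz and (3) then give $\sum_Dy_x^*/y_x\ge4\rho^2$.

On $D$ we have $\psi(y_x)=W/(\rho^2y_x)$ and $v_x/y_x\ge1/(2W)$. The episode lowers $\Psi$ by at least
$$\frac\kappa2\cdot\frac W{\rho^2}\sum_{x\in D}\frac{y_x^*v_x}{y_x^2}\ge\frac{\kappa}{4\rho^2}\sum_{x\in D}\frac{y_x^*}{y_x}\ge\kappa.$$
So Rule 2 costs at most $2\rho\mathcal C\le\rho W$.

**Step 3a: Rule 1 when $\rho^4=m\log2m$.** Let $x\notin\mathcal O_i$ and $b=\max_{u\in\mathcal V_i}u_x$. Condition (1), for an ordering that starts with $i$, gives $b^2\le y_x^1\le\mathcal Cb$. Thus $v_x\le\mathcal C\le W$.

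Put $Y=4mW^2/\rho^2$. Coordinates with $y_x>Y$ contribute at most $1/4\le\rho/4$ to (F1). So each episode raises
$$\sum_x\int_0^{\min\{y_x,2Y\}}\psi(y)\,dy$$
by at least $\kappa\rho/8$. Since $\rho^2\le m$, this potential is at most
$$\frac{mW}{\rho^2}\big(2+\log(8m\rho^2)\big)\le\frac{4mW\log 2m}{\rho^2}=4\rho^2W.$$
So Rule 1 costs at most $32\rho W$.

**Step 3b: Rule 1 when $\rho^3=SH$.** Take its episodes as the class, and define
$$\bar y_x=\sum_{j:\,x\notin\mathcal O_{\le j}}\ \sum_{u\in\mathcal V_{i_j}}w(u)u_x.$$
Then $\bar y_x\ge y^j_x$ whenever $x\notin\mathcal O_{\le j}$. A yield has at most $SH$ nonzero coordinates. So (1) and Cauchy–Schwarz give
$$\sum_{x\notin\mathcal O_{\le j}}u_x/\sqrt{\bar y_x}\le\rho^{3/2}\qquad(u\in\mathcal V_{i_j}).\tag{4}$$
Multiplying by $w(u)$ and summing yields $\sum_x\sqrt{\bar y_x}\le\rho^{3/2}\mathcal C$.

By (F1), $\sum'_xv_x/\sqrt{y_x}\ge\rho/2$. By (4), coordinates with $y_x>16\rho\bar y_x$ contribute at most $\rho/4$. So each episode raises $\sum_x\min\{\sqrt{y_x},8\sqrt{\rho\bar y_x}\}$ by at least $\kappa\rho/16$. This potential is at most $8\rho^2\mathcal C$, so Rule 1 costs at most $128\rho\mathcal C\le\rho W$.

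**Conclusion.** The estimated gaps in this epoch sum to at most $(34+o(1))\rho W\iota$, so the epoch never ends. Hence $W\le\max\{1,2^{23}\mathcal C\}$ throughout. Summing the epoch budgets bounds the regret from ready states by $C\rho(1+\mathcal C)\log K$.

Every use of a rule has a gap that is bounded below. So the rules are used $O_M(\log K)$ times and are never disabled. Lemma D.2 accounts for the warm-ups and for $\mathcal E^c$, and $\rho\le H^3S^2A$. ∎

## F Proof of Theorem 3.2

**The instances.** Let $t\ge2$ be a power of two, fixed below, and let $0<\epsilon\le1/(8t)$.

A *coin* is a state whose one listed action moves, with probability $1/2$ each, to a prize state or to an absorbing sink with zero rewards. The prize state pays $1$ and moves to the sink under every action. A *cell* is a binary decision tree whose $t$ leaves are coins. There are $t$ initial states, called *sources*, and each owns $t^2$ cells. The parameter $\theta$ marks one coin in every cell.

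Source $j$ has three actions.

- *Safe* pays $1$ and moves to the sink.
- *Survey* pays $1/2-\epsilon$ and leads to the root of a uniformly random cell **not** owned by $j$.
- *Direct* pays $1/2-t\epsilon$ and leads to private decision nodes, from which the learner can reach any of the $t^2$ **marked** coins owned by $j$.

All other rewards are zero. Unlisted actions and unused states lead to the sink. Call this MDP $M_\theta$. Safe is optimal, Survey has gap $\epsilon$, and Direct has gap $t\epsilon$. Coins have variance $1/4$, and all other variances vanish. Only the last transitions on the Direct routes depend on $\theta$.

**Fitting into $S$ states and $H$ steps.** Take a power of two $\ell\in(H/256,H/128]$. Let $t$ be the largest power of two with $8t^4\le S\ell$. Then $t^4>S\ell/128\ge\ell^2$, so $\ell\le t^2$ and $t\ge c(SH)^{1/4}$.

Split each source's cells into $\ell$ groups of $t^2/\ell$. Place the coins of group $p$ at step $p+2\log_2t+2$. Give each source two waiting paths, with one state per step.

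- The Survey path exits at random, with probabilities that make the cell uniform.
- On the Direct path, the learner may enter a binary tree over the marked coins of a group, at the step that makes the tree end at those coins.

Each step uses at most $2t^4/\ell+t^3/\ell+2t+2\le S$ states. The last prize occurs at step $\ell+2\log_2t+3\le H$.

**Lemma F.1.** For every consistent $\mathsf A$, some $\theta$ has $R(\mathsf A,M_\theta)\ge t^2/(16\epsilon)$.

*Proof.* Use the block sequence that starts with sources $1,\dots,t$. Raising the prize probability of one marked coin of $j$ to $1/2+2t\epsilon$ makes Direct better than Safe at $j$. The divergence per flip is at most $16t^2\epsilon^2$. Apply Lemma B.3 to each of these $t^2$ coins. By the end of block $j$, their expected total number of flips is at least $(1-o(1))\log K/(16\epsilon^2)$.

Now draw $\theta$ uniformly. Let $X_j$ count flips of any coins owned by $j$ before block $j$, and $Y_j$ those during block $j$. The history before block $j$ is independent of the marks in $j$'s cells. So in expectation a fraction $1/t$ of the $X_j$ flips are of marked coins, and
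$$\mathbb EX_j/t+\mathbb EY_j\ge(1-o(1))\frac{\log K}{16\epsilon^2}.$$

An episode flips at most one coin. Episodes counted in $X_j$ have gap at least $\epsilon$. Those counted in $Y_j$ use Direct and have gap at least $t\epsilon$. The regret averaged over $\theta$ is therefore at least
$$t\epsilon\sum_{j\le t}\big(\mathbb EX_j/t+\mathbb EY_j\big)\ge(1-o(1))\frac{t^2\log K}{16\epsilon}.$$
There are finitely many $\theta$, so the claim follows. ∎

**Lemma F.2.** For every $\theta$, $R^\star(M_\theta)\le C(t/\epsilon+H^3S^2A)$.

*Proof.* We give a standard algorithm tailored to $\theta$. A *survey* plays Survey. With probability $1/2$ it then chooses the marked coin in every cell. Otherwise it chooses the $l$-th coin in every cell, for a uniformly random $l$.

Let $n=\lceil2^{10}t\iota/\epsilon^2\rceil$. Call a source *covered* once $n$ surveys have been played from other sources. At a ready source $j$, the algorithm acts as follows.

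1. If another source is uncovered, play a survey.
2. Otherwise, if $j$ is uncovered and one of its marked coins has fewer than $2^8\iota/(t\epsilon)^2$ flips, flip that coin through Direct.
3. Otherwise, play an optimistic episode.

At other ready states it plays optimistically. Lines 1 and 2 are disabled after $\log^2K$ uses, so the algorithm is consistent by Lemma D.2.

*Cost of lines 1 and 2 on $M_\theta$.* No source plays more than $n$ surveys, since $n$ surveys from it cover all the others. Just before the last survey, some source $j'$ is uncovered. At that time at most $n$ surveys have come from $j'$, and fewer than $n$ from the rest. So there are at most $2n$ surveys.

Line 2 applies only when $j$ is the sole uncovered source, so it is used for at most one source. Against any adversary, the two lines thus have regret at most
$$2n\epsilon+t^2\cdot t\epsilon\Big(\frac{2^8\iota}{(t\epsilon)^2}+1\Big)\le\frac{Ct\iota}{\epsilon},$$
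and for large $K$ they are never disabled.

*Cost of line 3.* A survey from another source flips a given coin with probability at least $1/(2t^4)$, and a given marked coin with probability at least $1/(2t^3)$. By the Chernoff bound, outside an event of probability $o(1/\log K)$, every covered source has
$$N_x\ge\frac{2^8\iota}{t^3\epsilon^2}\ \text{ at all its coins},\qquad N_x\ge\frac{2^8\iota}{(t\epsilon)^2}\ \text{ at its marked coins}.$$
When line 3 is reached at $j$, all other sources are covered, and the second bound holds for $j$ as well.

A policy that starts with Survey reaches each coin with probability at most $2/t^3$, so
$$\iota\sum_xd(x)^2\mathbb V_x/N_x\le\epsilon^2/512.$$
For a policy that starts with Direct, this quantity is at most $(t\epsilon)^2/1024$. For every other policy it is zero. In each case it is below $\Delta^2/256$ when $\Delta>0$. By Lemma D.2(d), no optimistic episode is suboptimal. Lemma D.2 accounts for the warm-ups and the exceptional events. ∎

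Choose $\epsilon$ so small that $t/\epsilon\ge H^3S^2A+B$. For the $\theta$ of Lemma F.1,
$$R(\mathsf A,M_\theta)\ge\frac{t^2}{16\epsilon}\ge c\,t\,\big(R^\star(M_\theta)+B\big).$$
Since $t\ge c(SH)^{1/4}$, Theorem 3.2 follows. ∎

## G Proof of Theorem 3.3

Work on $\mathcal E$ with $K$ large. By (F1), (F3) and (F5), every suboptimal episode from a ready state $i$ has $\sum_{x\notin\mathcal O_i}v_x/\sqrt{y_x}\ge2^{-5}$. Equivalently,
$$\Delta\le32\sum_{x\notin\mathcal O_i}d(x)\sqrt{\iota\mathbb V_x/\bar N_x}.$$

Let $L$ be the total regret of these episodes, and let $n_x$ be the sum of $d(x)\mathbb I[x\notin\mathcal O_i]$ over them. Suboptimal triples are never free, so $L=\sum_x\Delta_xn_x$. Write $L_h$ for the part of this sum at step $h$. In each episode, $\bar N_x$ is at least $1$ and at least the part of $n_x$ accumulated so far. Summing over the episodes gives
$$L\le96\sum_x\sqrt{\iota\mathbb V_xn_x}.\tag{5}$$

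For the suboptimal triples, Cauchy–Schwarz gives
$$\sum_{\Delta_x>0}\sqrt{\mathbb V_xn_x}\le\Big(L\sum_{\Delta_x>0}\mathbb V_x/\Delta_x\Big)^{1/2}.$$

An optimal triple outside $\mathcal O_i$ can be reached from $i$ only after an earlier suboptimal action. Hence
$$\sum_{x\in Z_{{\rm opt},t}}n_x\le\sum_{h<t}\frac{L_h}{\Delta_{\min,h}},\qquad\sum_{x\in Z_{\rm opt}}\mathbb V_xn_x\le\frac{\mathsf VL}{\Delta_{\min}}.$$
The first inequality yields
$$\sum_{x\in Z_{\rm opt}}\sqrt{\mathbb V_xn_x}\le\sum_h\sqrt{\frac{L_h}{\Delta_{\min,h}}}\sum_{t>h}\sqrt{\mathbb V_t^{\rm opt}}\le\Bigg(L\sum_h\frac{\big(\sum_{t>h}\sqrt{\mathbb V_t^{\rm opt}}\big)^2}{\Delta_{\min,h}}\Bigg)^{1/2}.$$
The second bounds the same sum by $(L\,\mathsf V|Z_{\rm opt}|/\Delta_{\min})^{1/2}$.

Substitute these bounds into (5) and solve for $L$. Adding the warm-ups and the contribution of $\mathcal E^c$, as bounded in Lemma D.2, proves the theorem. ∎
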